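# A Marstrand–Preiss theorem for the univariate Christoffel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate Christoffel function (UCF) scores a point $x$ by the value $\Lambda_n(x)$ at zero of the degree-$n$ Christoffel function of the squared distance from $x$ to the data. This paper determines when that score recovers a density. Let $\mu$ be a probability measure on $\mathbb R^d$ with compact connected support, and let $s\ge1$. Assume that small balls of radius $r$ centered on the support have mass at least $cr^s$. We prove that $n^s\Lambda_n(x)$ has a finite limit $\mu$-almost everywhere if and only if $s$ is an integer and $\mu$ is $s$-rectifiable. The limit is then an explicit multiple of the density of $\mu$ with respect to Hausdorff measure. At an individual point, convergence of the score is equivalent to convergence of $r^{-s}\mu(B(x,r))$ when $s<3$, and this equivalence fails for every $s\ge3$. A regularized score characterizes rectifiability among all compactly supported measures.

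**Key words.** Christoffel function, density recovery, rectifiability, tangent measures, Stieltjes strings.

**AMS subject classifications.** 42C05, 28A75, 34A55, 62G07.

## 1. Introduction

Christoffel functions are used in data analysis because their asymptotics reveal the support and the density of a measure [11]. The multivariate version requires a moment matrix whose size grows rapidly with the dimension. Grivet, Henrion, Lasserre and Travé-Massuyès [7] avoid this cost by pushing the measure $\mu$ forward under $y\mapsto\|y-x\|^2$ and evaluating the Christoffel function of the resulting measure $\nu_x$ at zero. They show that this score, the UCF, separates the interior of the support from its complement. For a positive continuous Lebesgue density on a connected support, they also approximate the density through the Christoffel function of $\nu_x$ at small positive arguments.

High-dimensional data are usually modeled by singular measures, carried by sets of much lower dimension. In that setting, density recovery by Christoffel-type functions has been obtained on algebraic varieties, with the help of a reference measure [15] or of mollifiers [2]. The UCF uses only distances, so it has no reason to need algebraic structure. This raises the question of what structure it does need.

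The univariate theory mostly gives sufficient conditions. The theorem of Máté, Nevai and Totik [13] derives the asymptotics of a Christoffel function from those of the measure, as do its versions for power weights and endpoints (see Danka and Totik [4]). The closest converse is due to Eichinger, Lukić and Woracek [6]. They prove that regular variation of a measure at a point is equivalent to a scaling limit of the whole two-variable Christoffel–Darboux kernel. The UCF retains only one value of that kernel in each degree, and these values leave half of the recurrence parameters undetermined.

In geometric measure theory, Marstrand [12] and Preiss [17] proved that a positive finite limit of $r^{-s}\mu(B(x,r))$ almost everywhere forces integer dimension and rectifiability. See [16] for a recent simplified proof of Preiss's theorem. The mass of a ball is linear and local in $\mu$, whereas the UCF is neither.

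### Contribution

The first two results concern measures with compact connected support that are *$s$-standard*, meaning that $\mu(B(y,r))\ge cr^s$ for small balls centered on the support.

**The UCF recovers a density exactly on rectifiable measures.** The sequence $n^s\Lambda_n(x)$ has a finite limit almost everywhere if and only if $s$ is an integer and $\mu$ has a density $f$ with respect to $s$-dimensional volume on countably many $C^1$ submanifolds (Theorem 4.1). In that case
$$\lim_{n\to\infty}n^s\Lambda_n(x)=\Gamma(1+s/2)\,(\pi b_x)^{s/2}f(x)\qquad\mu\text{-a.e.},\tag{1.1}$$
where $b_x$ is the largest squared distance from $x$ to the support. The formula does not involve the ambient dimension, and $f$ need not be continuous.

**A pointwise converse, with a threshold at dimension three.** For $s<3$, convergence of the score at a point implies convergence of $r^{-s}\mu(B(x,r))$ at that point. For every $s\ge3$ there is a counterexample (Theorem 4.2). Thus Theorem 4.1 cannot be reduced to the Marstrand–Preiss theorem by studying one measure $\nu_x$ at a time.

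**Arbitrary measures.** Adding a fixed Hilbert-type matrix to the Hankel matrix removes both connectedness and standardness from the characterization, for every $s\ge1$ (Corollary 4.3).

**Method.** We write the recurrence as a Stieltjes string [9, 10] and rescale it, in the spirit of [5, 6]. The scores determine the masses of the string but not its lengths. We show that the limiting lengths are nevertheless determined up to finitely many jumps. A jump forces the distant mass of a tangent measure to concentrate on equally spaced spheres. We then move the center, a device from Preiss's theory of tangent measures, and show that a connected support cannot produce this concentration. The Marstrand–Preiss theorem is used as a known result in the last step.

### Structure

Section 2 collects background. Section 3 analyzes scaling limits and proves a dichotomy for them. Section 4 proves the three results above and gives examples. Section 5 concludes.

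## 2. Background: Christoffel functions and densities

Throughout, $s\ge1$ is real and $\gamma=\Gamma(1+s/2)^2$. The probability measure $\mu$ has compact support $\Omega\subset\mathbb R^d$, not reduced to a point. Balls are closed. The positive constants $c,C$ may change from line to line.

### 2.1. The UCF score function

For a finite measure $\rho$ on $[0,1]$, put
$$\Lambda_n(\rho)=\min\Big\{\int q(r^2)^2\,d\rho(r):\ q\in\mathbb R[z],\ \deg q\le n,\ q(0)=1\Big\}.$$
For $x\in\Omega$, let $b_x=\max_{y\in\Omega}\|y-x\|^2$, and let $\rho_x$ be the pushforward of $\mu$ by $y\mapsto\|y-x\|/\sqrt{b_x}$. The UCF of [7] is
$$\Lambda_n(x):=\Lambda_n^{\nu_x}(0)=\Lambda_n(\rho_x).$$

**Definition 2.1.** The measure $\mu$ is *$s$-standard* if $\mu(B(y,r))\ge cr^s$ for all $y\in\Omega$ and $0<r\le\operatorname{diam}\Omega$.

Conditions of this kind are customary in set estimation [3]. If $\Omega$ is also connected, every distance in $[0,\sqrt{b_x}]$ is attained. Hence $\rho=\rho_x$ satisfies, uniformly in $x\in\Omega$,
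$$\rho(I)\ge c|I|^s\quad\text{for every closed interval }I\subset[0,1].\tag{2.1}$$

### 2.2. Densities and rectifiability

Write $\Theta(x)=\lim_{r\to0}r^{-s}\mu(B(x,r))$ when the limit exists. For integer $s$, a measure is *$s$-rectifiable* if it has the form $f\,\mathcal H^s|_S$, where $S$ is a countable union of $s$-dimensional $C^1$ submanifolds. Hausdorff measure $\mathcal H^s$ is normalized to agree with Lebesgue measure on $\mathbb R^s$.

**Theorem 2.2** (Marstrand, Preiss; see [14, Chapters 14, 16 and 17]). *Let $Y$ be a Borel set with $\mu(Y)>0$. Then $\Theta$ exists in $(0,\infty)$ almost everywhere on $Y$ if and only if $s$ is an integer and $\mu|_Y$ is $s$-rectifiable. In that case $\Theta=\pi^{s/2}f/\Gamma(1+s/2)$ almost everywhere on $Y$.*

The version for subsets $Y$ follows from the usual one by the Besicovitch differentiation theorem.

### 2.3. Masses and lengths

Let $\rho$ have infinite support. Let $p_k(z)$ be its orthonormal polynomials in the variable $z=r^2$, and let $\alpha_k=\int zp_kp_{k+1}\,d\rho>0$. Define
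$$\varphi_k=\frac{p_k}{p_k(0)},\qquad m_k=p_k(0)^2,\qquad l_k=\frac1{\alpha_k\sqrt{m_km_{k+1}}},\qquad M_n=\sum_{k\le n}m_k=\frac1{\Lambda_n(\rho)}.$$
The numbers $m_k$ and $l_k$ are the masses and lengths of the Stieltjes string. The Christoffel–Darboux formula at zero reads
$$K_n:=\sum_{k\le n}m_k\varphi_k,\qquad \varphi_{n+1}-\varphi_n=-z\,l_nK_n.\tag{2.2}$$
The minimizer defining $\Lambda_n(\rho)$ is $K_n/M_n$. Orthogonality and (2.2) give
$$\int\varphi_k\varphi_n\,d\rho=\frac{\delta_{kn}}{m_n},\qquad\int zK_kK_n\,d\rho=\frac{\delta_{kn}}{l_n}.\tag{2.3}$$
If $\mathsf T$ is the monic Chebyshev polynomial of degree $h$ for $[0,1]$, then
$$\alpha_k\cdots\alpha_{k+h-1}=\int\mathsf T\,p_kp_{k+h}\,d\rho\le2\cdot4^{-h}.\tag{2.4}$$

### 2.4. The homogeneous model

Let $\xi$ be the measure on $[0,\infty)$ with $\xi([0,u])=u^s$. It is invariant under the dilations $D_a\rho(A)=a^s\rho(A/a)$.

The normalized Bessel functions $\mathcal J_\alpha(v)=\Gamma(\alpha+1)(2/v)^\alpha J_\alpha(v)$ satisfy, as $v\to+\infty$,
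$$\mathcal J_\alpha(v)=c_\alpha v^{-\alpha-\frac12}\Big(\cos\big(v-\tfrac{(2\alpha+1)\pi}4\big)+O(v^{-1})\Big),\qquad\mathcal J_\alpha(iv)\sim\tfrac{c_\alpha}2v^{-\alpha-\frac12}e^v,\tag{2.5}$$
with $c_\alpha>0$. Write $\mathcal J=\mathcal J_{s/2-1}$. Given $\theta>0$, put
$$M(t)=\frac{(t/2)^s}{\gamma\theta},\qquad w=M',\qquad dL_0=\frac{dt}{w(t)}.$$
Let $\mathcal S_T$ be the space of even Schwartz functions whose Fourier transform is supported in $[-T,T]$.

**Theorem 2.3** (Plancherel and Paley–Wiener theorems for the Hankel transform; see [1]). *The map $g\mapsto\int_0^\infty g(t)\mathcal J(t\,\cdot)\,dM(t)$ is an isometry from $L^2(dM)$ onto $L^2(\theta\xi)$. It maps the even $C^\infty$ functions supported in $[-T,T]$ onto $\mathcal S_T$.*

For a measure $\sigma$ on $[0,\infty)$ of polynomial growth, define
$$\lambda_T(\sigma)=\inf\Big\{\int F^2d\sigma:\ F\in\mathcal S_T\text{ real},\ F(0)=1\Big\}.$$
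Theorem 2.3 and the Cauchy–Schwarz inequality give
$$\lambda_T(\theta\xi)=1/M(T).\tag{2.6}$$
If $F$ is even, entire of exponential type at most $T$, real and bounded on $\mathbb R$, and $F(0)=1$, then
$$\int F^2d\sigma\ge\lambda_{T'}(\sigma)\qquad\text{for every }T'>T.\tag{2.7}$$
To see this, multiply $F$ by a real $\chi\in\mathcal S_{T'-T}$ with $|\chi|\le\chi(0)=1$.

## 3. Scaling limits of the UCF

In this section $\rho_j$ are finite measures on $[0,1]$ with infinite support, $a_j\to\infty$, and $\sigma_j=D_{a_j}\rho_j$. Convergence of measures is vague convergence.

### 3.1. From the density to the score

**Lemma 3.1.** *Let $\rho$ satisfy (2.1), let $q$ be a real polynomial of degree at most $n$, and put $P(r)=(1-r^2)^{\lceil s\rceil}q(r^2)$ and $D=2n+2\lceil s\rceil$. Then*
$$|P(\sin\phi)|^2\le C(n+1)^se^{2D|\operatorname{Im}\phi|}\int q(r^2)^2d\rho,\qquad\phi\in\mathbb C.$$
*In particular, $\Lambda_n(\rho)\ge c(n+1)^{-s}$.*

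*Proof.* Let $\|P\|$ be the maximum of $|P|$ on $[-1,1]$. By Bernstein's inequality, $|P(\sin\phi)|\ge\|P\|/2$ on an interval $A\subset[0,\pi/2]$ of length $1/(2D)$. Put $h=\max_A\cos\phi$.

By concavity of the cosine, the interval $\sin A$ has length at least $h/(4D)$. On that interval $|q(r^2)|\ge\|P\|h^{-2\lceil s\rceil}/2$. Since $h\le1$, (2.1) gives $\int q(r^2)^2d\rho\ge c\|P\|^2D^{-s}$. Finally, a trigonometric polynomial of degree $D$ grows at most by the factor $e^{D|\operatorname{Im}\phi|}$ off the real axis. ∎

**Lemma 3.2.** *Assume that $\rho_j([0,r])\le Cr^s$ uniformly and that $\sigma_j\to\sigma$. Fix $T>0$ and put $n_j=\lfloor Ta_j/2\rfloor$. Then*
$$\limsup_j a_j^s\Lambda_{n_j}(\rho_j)\le\lambda_T(\sigma).$$
*If the $\rho_j$ also satisfy (2.1) uniformly, the lower limit is at least $\lambda_{T'}(\sigma)$ for every $T'>T$.*

*Proof.* Take a real $F\in\mathcal S_T$ with $F(0)=1$. By Poisson summation,
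$$\sum_{k\in\mathbb Z}F(a_j(\phi+k\pi))=q_j(\sin^2\phi)$$
for a polynomial $q_j$ of degree at most $n_j$. The functions $q_j(u^2/a_j^2)$ converge locally uniformly to $F(u)$, and they are bounded by $C(1+u)^{-s}$ on $[0,a_j]$. Hence $q_j(0)\to1$ and $a_j^s\int q_j(r^2)^2d\rho_j\to\int F^2d\sigma$. This proves the first claim.

For the second claim, let $q_j$ be the minimizers. By the first claim and Lemma 3.1, the functions $q_j(u^2/a_j^2)$ form a normal family on $\mathbb C$. Each limit $F$ satisfies $F(0)=1$ and $|F(u)|\le Ce^{T|\operatorname{Im}u|}$. Apply Fatou's lemma and (2.7). ∎

Taking $\rho_j=\rho$, $a_j=2j$ and $T=1$, and using (2.6), gives the following.

**Corollary 3.3.** *If $\rho$ satisfies (2.1) and $r^{-s}\rho([0,r])\to\theta<\infty$ as $r\to0$, then $n^s\Lambda_n(\rho)\to\gamma\theta$.*

For power weights with a positive continuous factor, this is contained in [4].

### 3.2. The limit string

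We now assume instead that the scores converge:
$$n^s\Lambda_n(\rho_j)\longrightarrow\gamma\theta\in(0,\infty)\qquad\text{as }\min(n,j)\to\infty.\tag{3.1}$$
We omit the index $j$ from the quantities of section 2.3.

Let $L$ be a Radon measure on $(0,\infty)$ with $\int_0^tM\,dL\le Ct^2$. For $u\in\mathbb C$, consider the system
$$K(t,u)=\int_0^t\varphi(t',u)\,dM(t'),\qquad\varphi(t,u)=1-u^2\int_{(0,t]}K(t',u)\,dL(t').\tag{3.2}$$
Eliminating $K$ gives a Volterra equation with the $dM$-integrable kernel $L((t',t])$. It has a unique locally bounded solution, obtained by iteration. Write $\widehat g(u)=\int g(t)\varphi(t,u)\,dM(t)$.

**Lemma 3.4.** *Assume (3.1) and, uniformly in $j$ and $n$,*
$$c(n+1)^s\le M_n\le C(n+1)^s,\qquad V_n:=\sum_{k\le n}l_kM_k\le C(n+1)^2.\tag{3.3}$$
*Then $\rho_j([0,r])\le Cr^s$. Along a subsequence, $\sigma_j\to\sigma$ and there is a measure $L\ge L_0$ as above such that:*

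1. *$a_j^{-s}K_{\lfloor ta_j/2\rfloor}(u^2/a_j^2)\to K(t,u)$, locally uniformly in $u$;*
2. *$\int\widehat g^{\,2}d\sigma=\int g^2dM$ for every compactly supported Lipschitz function $g$ on $[0,\infty)$;*
3. *$\int u^2K(\tau,u)^2d\sigma(u)<\infty$ whenever $L(\{\tau\})>0$.*

*Proof.* **Bounds.** Induction in (2.2) gives
$$\max_{k\le n+1}|\varphi_k(z)|\le e^{|z|V_n},\qquad\sum_{k\le n}|\varphi_{k+1}(z)-\varphi_k(z)|\le|z|V_ne^{|z|V_n}.\tag{3.4}$$
Thus $K_n(r^2)/M_n\ge1/2$ for $r\le c/(n+1)$. It follows that $\rho_j([0,c/(n+1)])\le4/M_n$. Since the total mass is $1/M_0$, this proves the mass bound.

**Convergence.** Write $a=a_j$ and define
$$dM^j=a^{-s}\sum_km_k\delta_{2k/a},\qquad dL^j=a^{s-2}\sum_kl_k\delta_{(2k+1)/a}.$$
Let $\varphi^j,K^j$ be the step functions solving (3.2) for these measures, with integrals over $[0,t]$. By (2.2), their values at $t=2k/a$ are $\varphi_k(u^2/a^2)$ and $a^{-s}K_k(u^2/a^2)$.

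By (3.1), the distribution functions $M^j$ converge to $M$ locally uniformly. By (3.3), $\int_0^tM^jdL^j\le C(t+1/a)^2$. Pass to a subsequence along which $\sigma_j\to\sigma$, and $L^j\to L$ on $(0,\infty)$.

Fix $u$. By (3.4), the functions $\varphi^j(\cdot,u)$ are locally uniformly bounded and of locally uniformly bounded variation. Let $\varphi^*$ be a pointwise subsequential limit given by Helly's theorem. Integration by parts shows that $K^j\to\int_0^t\varphi^*dM$ locally uniformly in $t$. We can then pass to the limit in the second equation at every $t$ that is not an atom of $L$, because the contribution of $(0,\varepsilon]$ is $O((\varepsilon+1/a)^2)$. Uniqueness identifies the limit with the solution of (3.2). Vitali's theorem gives local uniformity in $u$, which proves (1).

**The inequality $L\ge L_0$.** Consider $h$ consecutive indices. By (2.4) and the arithmetic–geometric mean inequality,
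$$\Big(\sum l_k\Big)\Big(\sum\frac{m_k+m_{k+1}}2\Big)\ge h^2\Big(\prod\alpha_k\Big)^{-1/h}\ge4h^2\,2^{-1/h}.$$
In the limit this becomes $L([t,t'])\,(M(t')-M(t))\ge(t'-t)^2$ for $0<t<t'$. The absolutely continuous part of $L$ therefore has density at least $1/w$.

**Proof of (2).** By polarization we may take $g$ real. Put $g_k=g(2k/a)$ and
$$G_j(u)=\int g\varphi^jdM^j=a^{-s}\sum_k(g_k-g_{k+1})K_k(u^2/a^2).$$
As above, $G_j\to\widehat g$ locally uniformly. By (2.3), $\int G_j^2d\sigma_j=\int g^2dM^j$. Since $1/l_k\le m_k+m_{k+1}$, we also have
$$\int u^2G_j^2\,d\sigma_j=a^{2-s}\sum_k\frac{(g_k-g_{k+1})^2}{l_k}\le C.$$
Hence the measures $G_j^2\,d\sigma_j$ are tight, and (2) follows.

**Proof of (3).** For a compact interval $I\subset(0,\infty)$, (2.3) gives
$$\int u^2\Big(\int_IK^jdL^j\Big)^2d\sigma_j=L^j(I).$$
Choose the endpoints of $I$ outside the atoms of $L$, let $j\to\infty$, and then shrink $I$ to $\tau$. Fatou's lemma bounds the integral in (3) by $1/L(\{\tau\})$. ∎

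Put $\omega=e^{i\pi(s-1)/2}$, and define, when the limit exists,
$$U_\sigma(t)=\lim_{R\to\infty}\frac1{\theta R^s}\int_{[0,R]}e^{itu}\,d\sigma(u).$$
For $\sigma=\theta\xi$, this equals $1$ at $t=0$ and vanishes elsewhere.

**Lemma 3.5.** *Let $\sigma$ and $L$ be as in Lemma 3.4.*

*(a) If $L=L_0$, then $\sigma=\theta\xi$.*

*(b) Suppose that $L=L_0$ on $(0,\tau)$ and $L(\{\tau\})>0$. Then*
$$\int_{[0,R]}|e^{2i\tau u}-\omega|^2\,d\sigma(u)=o(R^s)\qquad(R\to\infty).\tag{3.5}$$
*Moreover, $U_\sigma(2k\tau)=\omega^k$ for $k\in\mathbb Z$, and $U_\sigma(t)=0$ for all other real $t$.*

*Proof.* Put $\tau=\infty$ in case (a). For $t<\tau$, the solution of (3.2) is
$$\varphi(t,u)=\mathcal J(tu),\qquad K(t,u)=M(t)\mathcal J_{s/2}(tu).\tag{3.6}$$
Lemma 3.4(2) and Theorem 2.3 therefore give, for real or complex $F$,
$$\int F^2d\sigma=\theta\int F^2d\xi\qquad(F\in\mathcal S_T,\ T<\tau).\tag{3.7}$$
The union of the spaces $\mathcal S_T$ is dense in the even Schwartz functions, so (a) follows.

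In case (b), the formula for $K$ extends to $t=\tau$ by continuity. Lemma 3.4(3) and (2.5) yield
$$\int_1^\infty u^{1-s}\Big(\cos\big(\tau u-\tfrac{(s+1)\pi}4\big)+O(u^{-1})\Big)^2d\sigma(u)<\infty.$$
The modulus of the cosine is $\frac12|e^{2i\tau u}-\omega|$. The left side of (3.5) is thus at most $CR^{s-1}+C\int_1^Ru^{-2}d\sigma$, which is $o(R^s)$.

Next let $|t|<2\tau$ and let $\psi\in C_c^\infty(0,\infty)$ be real. Given $\varepsilon\in(0,1)$, choose a Schwartz function $\chi$ with compactly supported Fourier transform such that $|\chi(v)-\psi(v)|\le\varepsilon(1+|v|)^{-s-1}$ on $\mathbb R$. For large $R$, (3.7) applies to
$$F(u)=e^{itu/2}\chi(u/R)+e^{-itu/2}\chi(-u/R).$$
On $[0,\infty)$, $F^2$ differs from $e^{itu}\psi(u/R)^2$ by at most $C_\psi\,\varepsilon(1+u/R)^{-s-1}$. Since $\sigma([0,u])\le Cu^s$ and $\varepsilon$ is arbitrary,
$$R^{-s}\int e^{itu}\psi(u/R)^2\,d(\sigma-\theta\xi)(u)\longrightarrow0.$$
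The case $t=0$, together with the mass bound, shows that $D_{1/R}\sigma\to\theta\xi$. We may therefore replace $\psi^2$ by the indicator of $[0,1]$. Thus $U_\sigma=U_{\theta\xi}$ on $(-2\tau,2\tau)$. Finally, (3.5) gives $U_\sigma(t\pm2\tau)=\omega^{\pm1}U_\sigma(t)$. ∎

### 3.3. Dichotomy property

Under the lower mass bound, the two cases of Lemma 3.5 are the only ones that occur.

**Theorem 3.6.** *Let the $\rho_j$ have bounded total masses, satisfy (2.1) uniformly, and satisfy (3.1). Then $\rho_j([0,r])\le Cr^s$ for large $j$, and every limit point $\sigma$ of $(\sigma_j)$ satisfies one of the following:*

*(a) $\sigma=\theta\xi$;*

*(b) $s\ge3$, and the conclusions of Lemma 3.5(b) hold for some $\tau\in(0,\infty)$.*

*Proof.* **Step 1: the bounds (3.3).** After discarding finitely many $j$, the bounds on $M_n$ follow from (3.1), the bound on the total masses, and Lemma 3.1. Applied to $K_n/M_n$, that lemma also gives
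$$K_n(-\eta^2)\le CM_ne^{2n\eta}\qquad(0\le\eta\le1).\tag{3.8}$$
Fix an integer $A$ such that $n'=A(n+1)$ always satisfies $M_{n'}\ge2M_n$. By (2.2), $\varphi_k(-\eta^2)\ge\eta^2V_n$ for $k>n$, and all the $\varphi_k(-\eta^2)$ are positive. Hence $K_{n'}(-\eta^2)\ge\frac12M_{n'}\eta^2V_n$. Taking $\eta=1/n'$ in (3.8) gives $V_n\le C(n+1)^2$.

Lemma 3.4 now applies along a subsequence converging to $\sigma$. Write $L=L_0+E$, with $E\ge0$. From (3.8) we obtain
$$K(T,i\eta)\le CM(T)e^{T\eta}\qquad(T,\eta>0).\tag{3.9}$$

**Step 2: $E$ has finite support.** Suppose that its support contains $p$ distinct points. Choose $0<t_0<T$ and disjoint closed intervals $I_1<\dots<I_p$ in $(t_0,T)$, each with $E(I_k)>0$. Constants in this step do not depend on $\eta$.

At $u=i\eta$, the functions $\varphi$ and $K$ are positive and nondecreasing in $t>0$. Every term of the iteration series increases with $L$, so $\varphi(t,i\eta)\ge\mathcal J(it\eta)$. Put
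$$\Pi=\sqrt w\,\varphi+\eta K/\sqrt w.$$
Let $C_1$ be the maximum of $|w'/(2w)|$ on $[t_0,T]$. On this interval, (3.2) gives
$$d\Pi\ge(\eta-C_1)\Pi\,dt+\eta^2\sqrt w\,K\,dE.$$
Integrating $dK=\varphi w\,dt$ over $[t-1/\eta,t]$ gives
$$\eta K(t)\ge c\,\Pi(t-1/\eta)\qquad(t_0+1/\eta\le t\le T).\tag{3.10}$$
Thus $\widetilde\Pi(t)=e^{(C_1-\eta)t}\Pi(t)$ is nondecreasing on $[t_0,T]$, and on $[t_0+1/\eta,T]$ it satisfies
$$d\widetilde\Pi(t)\ge c\,\eta\,\widetilde\Pi(t-1/\eta)\,dE(t).$$
For large $\eta$, the gaps between $t_0,I_1,\dots,I_p,T$ all exceed $1/\eta$. Each interval $I_k$ then contributes a factor at least $c\eta$. Using (2.5) at $t_0$, we get
$$\widetilde\Pi(T-1/\eta)\ge c\,\eta^p\,\widetilde\Pi(t_0)\ge c\,\eta^{p-(s-1)/2}.$$
By (3.10), $K(T,i\eta)\ge c\,\eta^{p-(s+1)/2}e^{T\eta}$. Comparison with (3.9) gives $p\le(s+1)/2$.

So either $E=0$, or $E$ is a finite sum of atoms, the first of which we call $\tau$. Lemma 3.5 applies in both cases.

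**Step 3: an atom requires $s\ge3$.** Let $\ell=E(\{\tau\})>0$. Then
$$\varphi(\tau,u)=\mathcal J(\tau u)-\ell u^2K(\tau,u).$$
Let $S$ be the set of $u\ge u_0$ at which $|\cos(\tau u-(s+1)\pi/4)|\ge1/2$. For $u_0$ large, (2.5) and (3.6) give
$$|\varphi(\tau,u)|\asymp u^2|K(\tau,u)|\asymp u^{(3-s)/2}\qquad(u\in S).$$
For small $\delta$ we have $L=L_0$ on $(\tau,\tau+\delta]$. With suprema taken over $[\tau,\tau+\delta]$, (3.2) gives
$$\sup|\varphi(\cdot,u)-\varphi(\tau,u)|\le C\delta u^2|K(\tau,u)|+C\delta^2u^2\sup|\varphi(\cdot,u)|.$$
Fix a small $\varepsilon>0$. For small $\delta$ and $u\in S_\delta:=S\cap[\varepsilon/(2\delta),\varepsilon/\delta]$, the left side is then at most $|\varphi(\tau,u)|/2$.

Let $g$ be the tent function of height one on $[\tau,\tau+\delta]$. We obtain $\widehat g(u)^2\ge c\,\delta^{s-1}$ on $S_\delta$. The bound (2.1) passes to $\sigma$ on closed intervals of $[0,\infty)$, so $\sigma(S_\delta)\ge c/\delta$. Lemma 3.4(2) now yields $c\,\delta^{s-2}\le\int g^2dM\le C\delta$. Letting $\delta\to0$ gives $s\ge3$. ∎

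## 4. Recovery of the density of $\mu$

### 4.1. Convergence almost everywhere

**Theorem 4.1.** *Let $\mu$ be $s$-standard with connected support, and let $Y\subset\Omega$ be a Borel set with $\mu(Y)>0$. The following are equivalent:*

*(i) $n^s\Lambda_n(x)$ has a finite limit for $\mu$-almost every $x\in Y$;*

*(ii) $s$ is an integer and $\mu|_Y$ is $s$-rectifiable.*

*When they hold, (1.1) is valid almost everywhere on $Y$, where $f$ is the density of $\mu|_Y$ with respect to $\mathcal H^s$.*

*Proof.* Wherever $\Theta(x)$ exists and is finite, Corollary 3.3 gives
$$\lim_{n\to\infty}n^s\Lambda_n(x)=\gamma\,b_x^{s/2}\,\Theta(x).\tag{4.1}$$
With Theorem 2.2, this shows that (ii) implies (i) and (1.1).

Assume (i). By Theorem 2.2, it suffices to show that $\Theta$ exists in $(0,\infty)$ almost everywhere on $Y$.

**Step 1: choice of a point.** Each $\Lambda_n$ is continuous on $\Omega$, because the Hankel matrix is continuous in $x$ and nonsingular. By Egorov's theorem, $Y$ is covered up to a null set by countably many compact sets $X$ on which $n^s\Lambda_n$ converges uniformly. The limit is continuous on $X$, and it is positive by Lemma 3.1.

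By the Besicovitch differentiation theorem, almost every $x\in X$ satisfies
$$\mu(B(x,r)\setminus X)=o\big(\mu(B(x,r))\big)\qquad(r\to0).$$
Fix such a point and write $\gamma\theta$ for the limit of the scores there. Theorem 3.6, applied with $\rho_j=\rho_x$, gives $\mu(B(x,r))\le Cr^s$. Hence $\mu(B(x,2r)\setminus X)=o(r^s)$, and standardness implies
$$\sup_{y\in\Omega\cap B(x,r)}\operatorname{dist}(y,X)=o(r).\tag{4.2}$$

**Step 2: a tangent measure and a connected set of centers.** Let $r_j\to0$. Along a subsequence, the measures $r_j^{-s}\mu(x+r_j\,\cdot)$ converge to a measure $\bar\mu$.

Put $\Omega_j=(\Omega-x)/r_j$. This set is compact and connected. So, for each integer $R\ge1$ and all large $j$, the component of $0$ in $\Omega_j\cap B(0,R)$ reaches the sphere of radius $R$. Along a diagonal subsequence, these components converge in the Hausdorff metric to compact connected sets containing $0$. Let $\mathcal C$ be the union of these limits over $R$. It is connected and unbounded, and standardness gives
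$$\bar\mu(B(y,r))\ge cr^s\qquad(y\in\mathcal C,\ r>0).\tag{4.3}$$

By (4.2), each $y\in\mathcal C$ is the limit of $(x_j-x)/r_j$ for some $x_j\in X$. The measures $\rho_j=\rho_{x_j}$ satisfy (3.1), with the same $\theta$ for every $y$. With $a_j=\sqrt{b_{x_j}}/r_j$, their dilates converge to
$$\sigma^y:=b_x^{s/2}\cdot\big(\text{pushforward of }\bar\mu\text{ by }v\mapsto\|v-y\|\big).$$
Theorem 3.6 therefore applies to $\sigma^y$ for every $y\in\mathcal C$.

**Step 3: alternative (b) is impossible.** Suppose that it holds for $\sigma^0$, and put $t=2\tau$. Let $\mathbb E_R$ denote the average over $v\in B(0,R)$ with respect to $\bar\mu$.

Since $\sigma^0([0,R])\sim\theta R^s$, the symmetric difference of $B(y,R)$ and $B(0,R)$ has $\bar\mu$-measure $o(R^s)$. Consequently,
$$U(y):=U_{\sigma^y}(t)=\lim_{R\to\infty}\mathbb E_R\,e^{it\|v-y\|}\qquad(y\in\mathcal C).$$
The right side shows that $U$ is Lipschitz. Theorem 3.6 shows that $U$ takes its values in the countable set $\{0\}\cup\{\omega^k:k\in\mathbb Z\}$. As $\mathcal C$ is connected, $U$ is constant, equal to $U(0)=\omega$.

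Because $|\omega|=1$, it follows that $\mathbb E_R|e^{it\|v-y\|}-\omega|^2\to0$. Comparing $y$ with $0$, we get
$$\mathbb E_R\big|e^{it(\|v-y\|-\|v\|)}-1\big|^2\longrightarrow0\qquad(y\in\mathcal C).$$
Let $\beta$ be a weak limit point, as $R\to\infty$, of the law of $v/\|v\|$ under $\mathbb E_R$. As $\|v\|\to\infty$ we have $\|v-y\|-\|v\|=-\langle v/\|v\|,y\rangle+o(1)$. Therefore
$$t\langle e,y\rangle\in2\pi\mathbb Z\qquad(e\in\operatorname{supp}\beta,\ y\in\mathcal C).$$
Since $\mathcal C$ is connected and contains $0$, all these inner products vanish. Thus $\operatorname{supp}\beta$ is orthogonal to $W=\operatorname{span}\mathcal C$.

On the other hand, $\mathcal C$ contains a point $y_R$ of norm $R/2$. By (4.3), the ball $B(y_R,R/4)$ carries at least a fixed fraction of the mass of $B(0,R)$. All its points make an angle at most $\pi/6$ with $W$. Hence $\beta$ gives positive mass to the closed set of such directions, a contradiction.

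**Step 4: conclusion.** We have shown that $\sigma^0=\theta\xi$. Along the subsequence, $r_j^{-s}\mu(B(x,r_j))\to\theta b_x^{-s/2}$. The sequence $(r_j)$ was arbitrary, so $\Theta(x)=\theta b_x^{-s/2}$. ∎

### 4.2. Convergence at a single point

**Theorem 4.2.** *(i) Let $1\le s<3$, let $\mu$ be $s$-standard with connected support, and let $x\in\Omega$. Then $n^s\Lambda_n(x)$ has a finite limit if and only if $\Theta(x)$ exists and is finite. In that case (4.1) holds.*

*(ii) For every $s\ge3$, there is an $s$-standard measure with support $[0,1]\subset\mathbb R$ for which $n^s\Lambda_n(0)$ has a finite limit while $\Theta(0)$ does not exist.*

*Proof.* Part (i) follows from Corollary 3.3 and from Theorem 3.6 with $\rho_j=\rho_x$. For (ii), take $\theta=1$. We first construct a measure $\sigma^*\ne\xi$ with the same values $\lambda_T$ as $\xi$.

**Step 1: lengthening one link.** The orthogonal polynomials of $\xi|_{[0,1]}$ are Jacobi polynomials [18, Chapter 4], for which
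$$M_n=\binom{n+s/2}{n}^2,\qquad m_k\sim\frac{sk^{s-1}}\gamma,\qquad l_k\sim\frac{4\gamma}{sk^{s-1}}.$$
Keep all these masses and lengths, except that $l_j$ is replaced by $(1+j)l_j$. Let $\rho_j$ be the orthogonality measure of the new recurrence (2.2).

The associated Jacobi operator has quadratic form $\sum(g_k-g_{k+1})^2/l_k$ on $\ell^2(m)$. The change lowers this form by a term of rank one and keeps it nonnegative. So $\rho_j$ is supported in $[0,1]$, and the new zeros interlace with the old ones in each degree. The scores $1/M_n$ are unchanged, and (3.1) and (3.3) hold.

Apply Lemma 3.4 with $a_j=2j$. The limit of $L^j$ is $L_0+\delta_1/w(1)$. Let $\sigma^*$ be a limit of $\sigma_j$. It satisfies (3.5), so $\sigma^*\ne\xi$.

If instead $a_j/j$ tends to $0$ or $\infty$, the extra length leaves every compact subset of $(0,\infty)$. Then $L=L_0$, and $\sigma_j\to\xi$ by Lemma 3.5(a). A diagonal argument shows that $D_a\sigma^*\to\xi$ as $a\to0$ and as $a\to\infty$. Thus
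$$\sigma^*([0,u])=u^sh(u),\tag{4.4}$$
where $h$ is bounded, is not constant, and tends to $1$ at $0$ and at $\infty$.

**Step 2: the lower mass bound.** For $t<1$ we have $\varphi(t,u)=\mathcal J(tu)$. For $t>1$,
$$\varphi_{tt}+\frac{s-1}t\varphi_t+u^2\varphi=0,\qquad\varphi(1,u)=\mathcal J(u)+u\mathcal J'(u),\qquad\varphi_t(1,u)=u\mathcal J'(u).$$
For $u>0$, the energy $\varphi^2+\varphi_t^2/u^2$ is nonincreasing in $t\ge1$. Moreover, $u\mathcal J'(u)=-u^2\mathcal J_{s/2}(u)/s$ is bounded, by (2.5), because $s\ge3$. Hence $|\varphi(t,u)|\le C$ for all $t,u\ge0$.

Choose $A$ such that every interval of length $A$ in $[0,\infty)$ has five zeros of $\mathcal J$ in its interior. Given a closed interval $I\subset[0,\infty)$ of positive finite length, put $T=A/|I|$ and $n=\lfloor Tj\rfloor$. By the Mehler–Heine formula [18, Theorem 8.1.1] and interlacing, $\varphi_n(u^2/a_j^2)$ has three consecutive zeros in $I$ for large $j$. Call the middle one $u_j$.

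The Chebyshev–Markov–Stieltjes inequalities [18, Theorem 3.41.1] bound the mass between the two outer zeros from below by the Gauss weight of the middle one. Thus
$$\sigma_j(I)\ge\Big(\int_{[0,T]}\varphi^j(t,u_j)^2\,dM^j(t)\Big)^{-1}.$$
As in the proof of Lemma 3.4, $\int_{[0,T]}(\varphi^j)^2dM^j\to\int_0^T\varphi^2dM$ locally uniformly in $u$. Therefore $\sigma^*(I)\ge c/M(T)\ge c|I|^s$.

**Step 3: the values $\lambda_T$.** The first part of Lemma 3.2 gives $\lambda_T(\sigma^*)\ge1/M(T)$.

For the reverse inequality, put $F=K(T,\cdot)/M(T)$. It is bounded on $\mathbb R$ by Step 2. It has exponential type at most $T$, by (3.6) and Gronwall's inequality applied to the differential equation. Fatou's lemma gives $\int F^2d\sigma^*\le1/M(T)$. By (2.7) and the continuity of $M$, we conclude that
$$\lambda_T(\sigma^*)=1/M(T)=\lambda_T(\xi)\qquad(T>0).$$
By homogeneity, the same holds for every dilate $D_a\sigma^*$.

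**Step 4: gluing.** For $k\ge0$, put $r_k=2^{-k^2}$ and $A_k=(r_kr_{k+1})^{-1/2}$. Let $\rho$ agree with $D_{1/A_k}\sigma^*$ on $(r_{k+1},r_k]$, and put $\rho(\{0\})=0$. Every interval $I\subset[0,1]$ has a closed subinterval of length $|I|/5$ inside one of these pieces. So $\rho$ satisfies (2.1).

Summing (4.4) over the pieces gives
$$r^{-s}\rho([0,r])=h(A_kr)+o(1)\qquad(r_{k+1}<r\le r_k,\ k\to\infty).$$
This ratio has no limit as $r\to0$. However, every limit point of $D_a\rho$ as $a\to\infty$ is $\xi$ or a dilate of $\sigma^*$. Lemma 3.2 and Step 3 then give $n^s\Lambda_n(\rho)\to\gamma$. Take $\mu=\rho/\rho([0,1])$. ∎

### 4.3. A regularized score for arbitrary measures

Fix $b\ge(\operatorname{diam}\Omega)^2$ and $\varepsilon>0$. Let $1/\Lambda_n^\varepsilon(x)$ be the top-left entry of the inverse of the matrix
$$\Big[\int\Big(\frac{\|y-x\|^2}b\Big)^{k+l}d\mu(y)+\frac{\varepsilon s}{s+2k+2l}\Big]_{0\le k,l\le n}.$$

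**Corollary 4.3.** *Let $s\ge1$, with no assumption of connectedness or standardness. For every $x\in\Omega$, the sequence $n^s\Lambda_n^\varepsilon(x)$ has a finite limit if and only if $\Theta(x)$ exists in $[0,\infty)$. The limit is then $\gamma(b^{s/2}\Theta(x)+\varepsilon)$.*

*Consequently, $s$ is an integer and $\mu$ is $s$-rectifiable if and only if this limit exists in $(\gamma\varepsilon,\infty)$ almost everywhere.*

*Proof.* We have $\Lambda_n^\varepsilon(x)=\Lambda_n(\rho)$, where $\rho$ is the law of $\|y-x\|/\sqrt b$ plus $\varepsilon\xi|_{[0,1]}$. This measure satisfies (2.1), so Corollary 3.3 gives one implication. For the other, every limit point of its dilates dominates $\varepsilon\xi$ and therefore violates (3.5). Only alternative (a) of Theorem 3.6 remains. The last statement follows from Theorem 2.2. ∎

### 4.4. Examples: the arcsine interval and two Sierpiński sets

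For the arcsine measure on $[-1,1]$ at $x=0$, we have $s=1$, $b_0=1$ and $\Theta(0)=2/\pi$. Formula (4.1) gives $n\Lambda_n(0)\to1/2$. This agrees with the exact value $\Lambda_n(0)=1/(2n+1)$ found in [7]. The score at zero thus recovers the density once the endpoint constant is used.

The natural measure on the Sierpiński gasket has connected support. It satisfies $\mu(B(x,r))\asymp r^s$ with $s=\log3/\log2$ [8]. Lemmas 3.1 and 3.2 give $\Lambda_n(x)\asymp n^{-s}$ at each point of the support, so the score identifies the dimension. Since $s$ is not an integer, Theorem 4.1 gives
$$0<\liminf_n n^s\Lambda_n(x)<\limsup_n n^s\Lambda_n(x)<\infty\qquad\mu\text{-a.e.}\tag{4.5}$$

The Sierpiński tetrahedron in $\mathbb R^3$ is connected and satisfies the same mass bounds with the integer $s=2$. Every small ball of radius $r$ centered on it contains a copy of the whole set of size comparable to $r$. A fixed fraction of the mass of the ball therefore lies at distance at least $cr$ from any given plane. So there is no approximate tangent plane at any point, and no part of positive measure is $2$-rectifiable. Hence (4.5) holds here as well.

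## 5. Conclusion

Among $s$-standard measures with connected support, the normalized UCF has a finite limit almost everywhere exactly when the measure is $s$-rectifiable. It then returns the intrinsic density, in any ambient dimension. Below dimension three, convergence of the score implies existence of the density point by point. From dimension three on, that implication holds almost everywhere but can fail at individual points, and its proof compares the distance distributions seen from different query points.

These results concern the population score, and no finite-sample rate is claimed. For the unregularized UCF, we do not know whether Theorem 4.1 remains true for disconnected supports. Connectedness was used both to obtain (2.1) and to exclude concentration on spheres.
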